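# Lower Bounds and Exact Local Identities for Derivative-Free Anisotropy Estimation in Two-dimensional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

For a differentiable stationary random field in the plane with geometric anisotropy, the three entries of the covariance Hessian determine the aspect ratio and the orientation, whatever the radial profile of the covariance. Petrakis and Hristopulos proposed finding a counterpart based on local integrals, which would cover non-differentiable fields. We construct one and bound its size from below. A *moment* is an integral of the covariance against a finite signed measure, and it is *local* if the measure has compact support. We prove that three moments never determine the anisotropy on an open set of parameters, even for sums of Gaussian covariances. For all non-constant continuous covariances with elliptical contours, we give (i) four local moments that determine the anisotropy under any prescribed bound on the aspect ratio, and (ii) a rotation-invariant system of five local moments that yields it in closed form without such a bound. Four is optimal in (i), and five is optimal among rotation-invariant local systems. No finite number of moments suffices if each weight is, near zero lag, a point mass plus a continuous density. Finally, the five moments give a consistent estimator for every non-differentiable Gaussian field with such a covariance, observed continuously on one disc.

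## 1 Introduction

Estimating anisotropy is often the first step in modeling a spatial process, so it is useful to carry it out before choosing a covariance model. Under geometric anisotropy the covariance has elliptical contours. The shape of the ellipses is described by two parameters, while the radial profile is an infinite-dimensional nuisance.

For differentiable fields, the Covariance Hessian Identity (CHI) removes this nuisance exactly: three local second moments, the covariances of the gradient, determine the ellipse (Swerling, 1962; Chorti and Hristopulos, 2008). Petrakis and Hristopulos (2017) studied the sampling distribution of the resulting estimates. Their framework excludes the exponential and spherical models and the Matérn models with $\nu\le1$. They conclude by proposing that an analytically tractable method based on local integrals be sought for non-differentiable fields.

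Related methods need additional structure. Level-set methods require smooth fields (Cabaña, 1987; Azaïs et al., 2025). Quadratic variations and localized Fourier coefficients allow rough fields, but assume power-law behavior at small scales and identify the anisotropy through a limit (Anderes and Chatterjee, 2009; Anderes, 2010; Castruccio, 2026).

The two closest constructions come from image analysis. The covariance matrix of the Riesz transforms needs no derivatives and is insensitive to the radial profile, but its kernels are non-local singular integrals (Olhede et al., 2014; Polisano et al., 2017). Affine shape adaptation corrects the distortion of smoothed gradients by iteratively matching the smoothing kernel to the unknown ellipse (Lindeberg and Gårding, 1997). It therefore draws on a continuum of kernels. We know of no earlier exact identity based on a fixed finite set of derivative-free local moments, and of no lower bound for such identities.

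We ask how many moments are needed when the profile is arbitrary. The results are summarized below; the definitions are in Section 2.

| Moments allowed | Anisotropies to be distinguished | Least number |
|---|---|---|
| Derivatives allowed, differentiable fields | all | 3 (CHI) |
| Local, derivative-free | aspect ratio below a given $R_0>1$ | **4** |
| Local, derivative-free, rotation-invariant | all | **5** |
| Local, derivative-free | all | 4 or 5 |
| Point mass plus continuous density near zero lag | any two | **none suffices** |

The lower bounds allow an arbitrary, even discontinuous, rule for recovering the anisotropy from the moments. They also characterize CHI: three local functionals can succeed only if they are derivatives of the covariance at the origin, all of the same order.

Section 2 fixes notation. Section 3 constructs the identities, and Section 4 gives the lower bounds. Section 5 treats estimation from one realization, and Section 6 discusses limitations. The longer proofs are in the Appendices.

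## 2 Preliminaries

Vectors and matrices are in boldface. We write lags as $\mathbf r=r\mathbf e_\alpha$, where $\mathbf e_\alpha=(\cos\alpha,\sin\alpha)^t$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. A tilde denotes the Fourier transform.

We encode the aspect ratio $R$ and the orientation $\theta$ by a point of the open unit disc $\mathbb D\subset\mathbb C$:
$$
\zeta=\frac{R^2-1}{R^2+1}\,e^{2i\theta},\qquad
\mathbf M_\zeta=\begin{pmatrix}1+\operatorname{Re}\zeta&\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&1-\operatorname{Re}\zeta\end{pmatrix}.
$$
Every positive definite matrix equals $t\mathbf M_\zeta$ for a unique $t>0$ and $\zeta\in\mathbb D$. The associated quadratic form is
$$
q_\zeta(\mathbf r)=\mathbf r^t\mathbf M_\zeta\mathbf r=r^2\left[1+\operatorname{Re}(\bar\zeta e^{2i\alpha})\right].
$$

Let $X$ be a stationary random field on $\mathbb R^2$ with covariance $c$. The class $\mathcal C_\zeta$ consists of all non-constant continuous covariances of the form $c=\varphi(\sqrt{q_\zeta})$. By Schoenberg (1938), the admissible profiles are
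$$
\varphi(x)=\int_{[0,\infty)}J_0(\lambda x)\,\mu(d\lambda), \tag{1}
$$
where $\mu$ is a finite positive measure that is not concentrated at zero. The field is mean-square differentiable exactly when $\int\lambda^2\,d\mu<\infty$.

We also use the subclass $\mathcal G_\zeta$ of nested Gaussian models, that is, finite sums $\sum_k a_ke^{-t_kq_\zeta}$ with $a_k,t_k>0$. These satisfy all the covariance assumptions of Petrakis and Hristopulos (2017).

**Theorem 1 (CHI; Swerling, 1962; Chorti and Hristopulos, 2008).** *If $c\in\mathcal C_\zeta$ and $X$ is mean-square differentiable, then $Q_{ij}=\mathbb E[\partial_iX\,\partial_jX]$ equals $-\partial_i\partial_jc(\mathbf 0)$, and*
$$
\zeta=\frac{Q_{11}-Q_{22}+2iQ_{12}}{Q_{11}+Q_{22}}. \tag{2}
$$

A **moment** is a functional $T(c)=\int c\,dw$, where the weight $w$ is a finite real signed measure. Since covariances are even, we take $w$ to be even. The moment is **local** if $w$ has compact support. A complex-valued moment counts as two.

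The covariance of any two local integrals of $X$, including point values and line integrals, is a local moment. Conversely, $T(c)=\operatorname{Cov}(X(\mathbf 0),\int X\,dw)$. To include derivatives such as $Q_{ij}$, we call $T$ a **generalized local moment** if $w$ is an even, compactly supported real distribution.

A system $\mathbf T=(T_1,\dots,T_n)$ **identifies the anisotropy on** $U\subset\mathbb D$ if the sets $\mathbf T(\mathcal C_\zeta)$, $\zeta\in U$, are pairwise disjoint. It identifies it **for nested Gaussian models** if the smaller sets $\mathbf T(\mathcal G_\zeta)$ are pairwise disjoint. The system is **rotation-invariant** if the linear span of its weights is invariant under rotations. Such a system, like CHI, carries the same information for every choice of coordinate axes.

## 3 Anisotropy from Local Moments

Fix a maximum lag $\ell>0$ and the polynomials
$$
p_0(r)=(1-r)(1-3r),\qquad p_1(r)=(1-r)^2,\qquad p_2(r)=(1-r)(3-r).
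$$
They satisfy $p_0=(rp_1)'$ and $p_2=4p_1-p_0$. Define
$$
S_j(c)=\int_0^{2\pi}\!\!\int_0^1c(\ell r\mathbf e_\alpha)\,p_j(r)\,e^{2ij\alpha}\,dr\,d\alpha,\qquad j=0,1,2. \tag{3}
$$
Since $S_0$ is real, this is a rotation-invariant system of five local moments. Each weight has total mass zero, so the moments can also be computed from the variogram.

### 3.1 Positivity of the Radial Weight

**Lemma 1 (Positivity).** *The function $b(x)=\int_0^1J_0(xr)p_0(r)\,dr$ satisfies $b(x)\asymp x^2/(1+x)^3$ on $(0,\infty)$.*

*Proof.* Integration by parts gives $b(x)=x\int_0^1r(1-r)^2J_1(xr)\,dr$. Inserting $J_1(y)=\frac2\pi\int_0^{\pi/2}\sin(y\sin\beta)\sin\beta\,d\beta$, we obtain
$$
b(x)=\frac2\pi\int_0^{\pi/2}h(x\sin\beta)\,d\beta,
$$
where
$$
h(y)=y\int_0^1r(1-r)^2\sin(yr)\,dr=\frac{2\,[\,y(2+\cos y)-3\sin y\,]}{y^3}.
$$
The function $y-3\sin y/(2+\cos y)$ vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Hence $h>0$ on $(0,\infty)$. Moreover, $h(y)\sim y^2/30$ at zero and $h(y)\asymp y^{-2}$ at infinity, so $h(y)\asymp y^2/(1+y)^4$. The claim follows by integration, using $\sin\beta\asymp\beta$. ∎

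The positivity of $h$ is classical. It expresses the positive definiteness of $(1-r)_+^2$ in three dimensions (Askey, 1973).

### 3.2 An Identity with Five Moments

**Theorem 2 (Five-moment identity).** *For every $\ell>0$, $\zeta\in\mathbb D$ and $c\in\mathcal C_\zeta$,*
$$
\zeta S_0+4S_1+\bar\zeta S_2=0,
$$
*and $S_1=-K\zeta/2$ for some $K>0$. Thus $S_1=0$ exactly when $\zeta=0$. Otherwise,*
$$
\zeta=-\frac{4S_1}{S_0+\operatorname{Re}\left(S_2\bar S_1/S_1\right)}, \tag{4}
$$
*and the denominator equals $2K$.*

*Proof.* Rotating $c$ by $\theta$ multiplies $\zeta$ by $e^{2i\theta}$ and $S_j$ by $e^{2ij\theta}$. We may therefore assume $\zeta=\kappa\in[0,1)$. Then all $S_j$ are real by symmetry. Put
$$
\Gamma(x)=\int_0^1\varphi(xr)p_1(r)\,dr,\qquad D(x)=\int_0^1\varphi(xr)p_0(r)\,dr .
$$
The representation $\Gamma(x)=x^{-1}\int_0^x\varphi(y)p_1(y/x)\,dy$ shows that $\Gamma$ is continuously differentiable for $x>0$, with $x\Gamma'(x)=-D(x)$. By (1) and Lemma 1, $D(x)=\int b(\lambda x)\,\mu(d\lambda)>0$.

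Let $m(\alpha)=1+\kappa\cos2\alpha$, and evaluate $\Gamma$ and $D$ at $x=\ell\sqrt{m(\alpha)}$. Then
$$
\frac{d\Gamma}{d\alpha}=\frac{\kappa D\sin2\alpha}{m}.
$$
Define
$$
K=\int_0^{2\pi}\frac{D\sin^22\alpha}{m}\,d\alpha>0. \tag{5}
$$
Integration by parts gives $S_1=\int\Gamma\cos2\alpha\,d\alpha=-\kappa K/2$. Since $p_2=4p_1-p_0$, it also gives
$$
\begin{aligned}
S_0+S_2&=\int D\,(1-\cos4\alpha)\,d\alpha+4\int\Gamma\cos4\alpha\,d\alpha\\
&=\int2D\sin^22\alpha\left(1-\frac{\kappa\cos2\alpha}{m}\right)d\alpha=2K .
\end{aligned}
$$
All the assertions follow from these two equations. ∎

Theorem 2 contains CHI as a limit. For a differentiable field, Taylor expansion in (3) gives, as $\ell\to0$,
$$
\frac{S_0}{\ell^2}\to\frac{\pi}{30}(Q_{11}+Q_{22}),\qquad
\frac{S_1}{\ell^2}\to-\frac{\pi}{120}(Q_{11}-Q_{22}+2iQ_{12}),\qquad
\frac{S_2}{\ell^2}\to0 .
$$
Equation (4) then reduces to (2). At positive $\ell$, the term $S_2$ removes the entire finite-lag bias.

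### 3.3 Triangulation with Four Moments

As in shape adaptation, we now deform the weights. Two fixed deformations are enough, and no iteration is needed. For $a\in\mathbb D$, define the complex local moment $S_1^a(c)=S_1(c\circ\mathbf M_a^{-1/2})$.

**Theorem 3 (Four moments).** *Let $a\ne a'$ be points of $\mathbb D$. The four local moments $(S_1^a,S_1^{a'})$ identify the anisotropy on the complement of the chord through $a$ and $a'$. In particular, for every $R_0>1$, there are four local moments that identify it on $\{1/R_0\le R\le R_0\}$.*

*Proof.* Let $c\in\mathcal C_\zeta$ and write $\mathbf M_a^{-1/2}\mathbf M_\zeta\mathbf M_a^{-1/2}=t\mathbf M_\eta$. Then $c\circ\mathbf M_a^{-1/2}\in\mathcal C_\eta$, so $S_1^a(c)$ is a negative multiple of $\eta$ by Theorem 2. It vanishes exactly when $\zeta=a$.

If it does not vanish, it determines the plane spanned by the identity matrix and $\mathbf M_\eta$. It therefore determines the plane spanned by $\mathbf M_a$ and $\mathbf M_\zeta$. The matrices of trace two in this plane correspond to the straight line through $a$ and $\zeta$.

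In the same way, $S_1^{a'}(c)$ determines the line through $a'$ and $\zeta$. If $\zeta$ is off the chord, the two lines are distinct and meet at $\zeta$. For the last assertion, choose a chord that misses the disc $|\zeta|\le(R_0^2-1)/(R_0^2+1)$. ∎

## 4 Lower Bounds on the Number of Moments

Let $\mathbf T$ be a system of $n\ge2$ moments or generalized local moments. Put
$$
\mathbf u(t,\zeta)=\mathbf T(e^{-tq_\zeta}),\qquad
\Pi(\zeta)=\operatorname{span}\{\mathbf u(t,\zeta):t>0\}\subset\mathbb R^n .
$$
The function $\mathbf u$ is real analytic on $(0,\infty)\times\mathbb D$, and $\mathbf u(t,\zeta)\to\mathbf T(1)$ as $t\to0$. If all the weights are finite measures, then $\mathbf u$ is bounded.

### 4.1 Dependence of the Moments on the Profile

**Lemma 2 (Dimension count).** *If $\mathbf T$ identifies the anisotropy for nested Gaussian models on a non-empty open set $U$, then $\dim\Pi(\zeta)\le n-2$ for all $\zeta\in\mathbb D$.*

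*Proof.* Suppose that $\mathbf u(t_1,\zeta),\dots,\mathbf u(t_{n-1},\zeta)$ are linearly independent at some $\zeta$. By analyticity, they are independent on a non-empty open set $U'\subset U$. The continuous map
$$
U'\times(0,\infty)^{n-1}\to\mathbb R^n,\qquad (\zeta,\mathbf a)\mapsto\sum_ka_k\mathbf u(t_k,\zeta)
$$
is then injective, because identification recovers $\zeta$ and independence recovers $\mathbf a$. Its domain is open in $\mathbb R^{n+1}$, which contradicts invariance of domain. ∎

**Lemma 3 (Homogeneity).** *Under the hypothesis of Lemma 2, suppose also that $\dim\Pi(\zeta)\le1$ for all $\zeta$. Then $\mathbf u(t,\zeta)=t^s\mathbf u(1,\zeta)$ for a constant $s>0$. In particular, $\mathbf u$ is unbounded.*

*Proof.* See Appendix A. The argument uses the fact that $\mathbf u$, as a function of the matrix $t\mathbf M_\zeta$, solves the wave equation. ∎

### 4.2 Systems of Three Moments

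**Theorem 4 (Three moments force derivatives).** *Let $U\subset\mathbb D$ be non-empty and open.*

*(a) No system of three moments, local or not, identifies the anisotropy on $U$, even for nested Gaussian models.*

*(b) If three generalized local moments identify it on $U$ for nested Gaussian models, then $T_j(c)=P_j(\partial)c(\mathbf 0)$, where $P_1,P_2,P_3$ are linearly independent homogeneous polynomials of a common degree $2s\ge2$.*

*Proof.* If a system of three identifies the anisotropy, Lemma 2 gives $\dim\Pi\le1$, so Lemma 3 applies. Since $\mathbf u$ is bounded for finite measures, (a) follows.

In (b), compact support gives
$$
\mathbf u(t,\zeta)=\sum_{k\ge0}\frac{(-t)^k}{k!}\,\mathbf T(q_\zeta^k). \tag{6}
$$
Hence $s$ is an integer, and $\mathbf T((\mathbf r^t\mathbf M\mathbf r)^k)=0$ for every $k\ne s$ and every positive definite $\mathbf M$. By continuity, this also holds for $\mathbf M=\mathbf k\mathbf k^t$. The Fourier transform $\tilde w_j(\mathbf k)=T_j(\cos(\mathbf k\cdot\mathbf r))$ is therefore a homogeneous polynomial of degree $2s$, which gives the stated form.

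If the $P_j$ were dependent, two of the $T_j$ would identify the anisotropy. Lemma 2 would force those two to vanish on all Gaussian covariances, a contradiction. ∎

For $s=1$, the system in (b) is CHI up to an invertible linear map. All other cases require higher derivatives. Theorems 3 and 4(a) show that exactly four derivative-free moments are needed when the aspect ratio is bounded.

### 4.3 Rotation-Invariant Systems

**Theorem 5 (Five is optimal under rotation invariance).** *No rotation-invariant system of four local moments identifies the anisotropy on a non-empty open set, even for nested Gaussian models.*

*Proof.* See Appendix B. ∎

### 4.4 Weights That Are Regular at Zero Lag

The usual substitutes for the gradient are finite differences and derivatives of a smoothed field. Covariances of finite differences have finitely supported weights. Covariances of averages with kernels in $L^1\cap L^2$ have weights with continuous densities. Neither kind gives an exact identity, however many moments are used.

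**Theorem 6 (Regular weights fail).** *Suppose that each weight of a finite system $\mathbf T$ of moments equals, in a neighborhood of the origin, a multiple of $\delta_{\mathbf 0}$ plus a measure with continuous density. Then for any $\zeta_1,\zeta_2\in\mathbb D$ there are infinitely differentiable, compactly supported covariances $c_1\in\mathcal C_{\zeta_1}$ and $c_2\in\mathcal C_{\zeta_2}$ with $\mathbf T(c_1)=\mathbf T(c_2)$.*

*Proof.* See Appendix C. The obstruction comes from white noise, which is elliptical for every $\zeta$. ∎

Continuity cannot be weakened to boundedness here. The proof of Theorem 2 works unchanged for $p_1=r(1-r)^3$, $p_0=(rp_1)'$ and $p_2=4p_1-p_0$, provided that $b>0$. In this case
$$
b(x)=\frac{x^2}{20}\int_0^1(1-r)^4(1+4r)J_0(xr)\,r\,dr .
$$
This is positive because $(1-r)_+^4(1+4r)$ has a strictly positive planar Fourier transform (Wendland, 2005, Chapter 10). The resulting weights have bounded densities, and they are discontinuous only at the origin.

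## 5 Application to a Single Realization

Let $w_j$ be the weight in (3), and form the local integrals $Y_j(\mathbf s)=\int X(\mathbf s+\mathbf r)\,dw_j(\mathbf r)$. Fix a smooth real taper $\chi$ with integral one and support in the unit disc. Define
$$
\hat S_j=\frac1{L^2}\int\chi(\mathbf s/L)\,X(\mathbf s)\,Y_j(\mathbf s)\,d\mathbf s .
$$
These statistics use $X$ only on a disc of radius $L+\ell$. They are unbiased for $S_j$ even when the mean is unknown, because $w_j$ has mass zero. Let $\hat\zeta$ be the result of inserting them in (4), with $\hat\zeta=0$ when that expression is undefined.

**Theorem 7 (Consistency).** *Let $X$ be a stationary Gaussian field with covariance $c\in\mathcal C_\zeta$.*

*(a) If $\ell$ is fixed and $L\to\infty$, then $\hat\zeta-\zeta=O_P(L^{-1/2})$. If $c$ is square integrable, then $\hat\zeta-\zeta=O_P(L^{-1})$.*

*(b) If $X$ is not mean-square differentiable, $L$ is fixed and $\ell\to0$, then $\hat\zeta\to\zeta$ in probability.*

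*Proof.* See Appendix D. ∎

Consider two non-differentiable Gaussian fields of this kind with different $\zeta$. Along a subsequence, the estimator in (b) converges almost surely under both laws, so the laws are mutually singular on every disc. Anderes (2010) proved such singularity for Matérn fields, and Castruccio (2026) for spectral densities with power-law expansions. Their results also cover other parameters, dimensions and degrees of smoothness. For the anisotropy of non-differentiable planar fields, part (b) needs no assumption on the radial spectrum, not even the existence of a density.

## 6 Discussion and Conclusions

CHI has an exact extension to non-differentiable fields, but no extension by moments can keep its size. Dropping derivatives costs exactly one additional local moment when the aspect ratio is bounded. It costs exactly two when the system must be independent of the coordinate axes.

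The identities are second-order statements and do not require Gaussianity. They also give a closed form in any dimension. Applying Theorem 2 in each coordinate plane determines every $2\times2$ principal submatrix of the anisotropy matrix up to scale, and hence the whole matrix up to scale.

One case remains open. We do not know whether four local moments without rotation invariance can identify the anisotropy on all of $\mathbb D$, since Theorem 3 leaves out a chord. In addition, Section 5 assumes continuous observation and makes no claim of efficiency. By Theorem 6, no fixed finite quadrature of (3) is exact for all profiles, and we have not analyzed the quadrature error.

## Appendix A: Proof of Lemma 3

Write $x+iy=t\zeta$, so that $tq_\zeta=r^2(t+x\cos2\alpha+y\sin2\alpha)$. Let $\Box=\partial_t^2-\partial_x^2-\partial_y^2$ and
$$
\langle f,g\rangle=f_tg_t-f_xg_x-f_yg_y .
$$
For each lag, $e^{-tq_\zeta}$ is annihilated by $\Box$. Hence $\Box\mathbf u=0$ on the cone $t>\sqrt{x^2+y^2}$.

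Put $\rho=\sqrt{t^2-x^2-y^2}$ and regard $\mathbf u$ as a function of $(\rho,\zeta)\in(0,\infty)\times\mathbb D$. Direct differentiation gives
$$
\langle\rho,\rho\rangle=1,\qquad \Box\rho=2/\rho,\qquad \langle\rho,f\rangle=0\quad\text{if }f=f(\zeta). \tag{A-1}
$$
The last equation is Euler's identity for functions homogeneous of degree zero.

*Choice of coordinates.* Identification implies that $\mathbf u$ does not vanish identically over $U$. After renumbering, $u_1\ne0$ on $I\times U'$, where $I$ is an open interval and $U'\subset U$ is an open disc. Since $\dim\Pi\le1$, the ratios $f_j=u_j/u_1$ depend only on $\zeta$ there.

The map $(f_2,\dots,f_n)$ is injective on $U'$. Indeed, $u_1$ has constant sign, so equal ratios give positively proportional moment vectors, and $\mathcal G_\zeta$ is closed under positive scaling. By the constant rank theorem, this map has rank two somewhere. After renumbering and shrinking $U'$, the functions $(\rho,f_2,f_3)$ are coordinates on $I\times U'$.

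*Separation of variables.* Let $g=\log|u_1|$. The equations $\Box u_1=\Box(u_1f_j)=0$ give $2\langle g,f_j\rangle=-\Box f_j$. By (A-1) and the chain rule,
$$
2\sum_{k=2}^3\langle f_j,f_k\rangle\,\frac{\partial g}{\partial f_k}=-\Box f_j,\qquad j=2,3. \tag{A-2}
$$
The Gram matrix of the coordinates $(\rho,f_2,f_3)$ under $\langle\cdot,\cdot\rangle$ is non-singular, and it is block diagonal by (A-1). Thus the $2\times2$ matrix in (A-2) is invertible.

Both this matrix and the right-hand side are homogeneous of degree $-2$ in $(t,x,y)$. It follows that $\partial g/\partial f_k$ does not depend on $\rho$, so $g$ is a function of $\rho$ plus a function of $\zeta$. Fixing $(\rho_0,\zeta_0)\in I\times U'$, we obtain
$$
\mathbf u=A(\rho)\mathbf B(\zeta),\qquad A(\rho)=u_1(\rho,\zeta_0),\qquad \mathbf B(\zeta)=\frac{\mathbf u(\rho_0,\zeta)}{u_1(\rho_0,\zeta_0)} .
$$
By analyticity, this identity holds on the whole cone.

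*The radial factor.* By (A-1),
$$
0=\Box u_1=(A''+2A'/\rho)B_1+A\,\Box B_1 .
$$
Here $B_1(\zeta_0)=1$, and $\rho^2\Box B_1$ depends only on $\zeta$. Setting $\zeta=\zeta_0$ gives $\rho^2A''+2\rho A'=\gamma A$ for a real constant $\gamma$.

The exponents of this Euler equation are the roots of $s(s+1)=\gamma$. If $\gamma<0$, every non-zero solution is unbounded at zero. If $\gamma\ge0$, the solutions bounded at zero are the multiples of $\rho^s$, where $s$ is the non-negative root. Since $A$ is non-zero and has a finite limit at zero, it is such a multiple.

If $s=0$, then $\mathbf u$ equals its limit $\mathbf T(1)$ everywhere, contradicting identification. Hence $s>0$. Since $\rho=t\sqrt{1-|\zeta|^2}$, the lemma follows. ∎

## Appendix B: Proof of Theorem 5

Suppose that such a system identifies the anisotropy on $U$. By rotation invariance, we may assume that $U$ meets the real interval $(0,1)$. Lemma 2 gives $\dim\Pi\le2$ everywhere.

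The span of the weights is a real representation of the rotation group, of dimension at most four, and the half-turn acts trivially. Decompose it into irreducible parts, pair the trivial ones, and add zero moments if necessary. The system is then equivalent to two complex moments $Z_1,Z_2$ such that rotating $c$ by $\theta$ multiplies $Z_j(c)$ by $e^{2im_j\theta}$, for integers $m_j\ge0$.

Only one angular harmonic contributes to each $Z_j$. For $\kappa\in(0,1)$, this gives
$$
Z_j(q_\kappa^k)=z_{j,k}\,P_{k,m_j}(\kappa),\qquad
P_{k,m}(\kappa)=\frac1{2\pi}\int_0^{2\pi}(1+\kappa\cos\beta)^k\cos m\beta\,d\beta,
$$
with constants $z_{j,k}\in\mathbb C$. Expanding the power shows that $P_{k,m}(\kappa)>0$ for $k\ge m$ and $P_{k,m}=0$ for $k<m$. By (6), $\Pi(\kappa)$ is the real span of the vectors
$$
\mathbf v_k(\kappa)=\big(z_{1,k}P_{k,m_1}(\kappa),\ z_{2,k}P_{k,m_2}(\kappa)\big)\in\mathbb C^2,\qquad k\ge0 .
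$$

*Step 1: all the spaces $\Pi(\kappa)$, $0<\kappa<1$, lie in one real plane $V$.* If $m_1=m_2$, then $\Pi(\kappa)$ does not depend on $\kappa$, and the claim holds. Suppose $m_1\ne m_2$. Let $V_j$ be the real span of $\{z_{j,k}:k\ge m_j\}$, which is the projection of $\Pi(\kappa)$ on the $j$th factor. If both $V_j$ have dimension at most one, any plane containing $V_1\times V_2$ will do.

Otherwise $V_j=\mathbb C$ for some $j$. Let $j'$ be the other index. Since $\dim\Pi(\kappa)\le2$, this space is the graph of a real-linear map $\Lambda(\kappa)$ from the $j$th factor to the other one. The entries of $\Lambda(\kappa)$ are rational in $\kappa$, because they can be computed from two fixed vectors $\mathbf v_k$. For $k\ge m_j$,
$$
z_{j',k}\,\frac{P_{k,m_{j'}}(\kappa)}{P_{k,m_j}(\kappa)}=\Lambda(\kappa)z_{j,k}.
$$

Suppose that $z_{j',k}\ne0$ for infinitely many $k$. For these $k$, the ratio on the left is a rational function whose degree is bounded independently of $k$. There are thus polynomials $G_k,H_k$ of bounded degree, with joint coefficient vector of norm one, such that
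$$
G_k(y)\,P_{k,m_{j'}}(y/k)=H_k(y)\,P_{k,m_j}(y/k).
$$
As $k\to\infty$, $P_{k,m}(y/k)$ tends to the modified Bessel function $I_m(y)$. Passing to a subsequence shows that $I_{m_{j'}}/I_{m_j}$ is rational.

This ratio is either even or odd, so its expansion at infinity can contain powers of only one parity. However, the standard asymptotic formula (Abramowitz and Stegun, 1965, Eq. 9.7.1) gives
$$
\frac{I_{m_{j'}}(y)}{I_{m_j}(y)}=1+\frac{m_j^2-m_{j'}^2}{2y}+O(y^{-2}),\qquad y\to+\infty,
$$
which is a contradiction.

Hence $z_{j',k}=0$ for all large $k$. By (6), $Z_{j'}(e^{-tq_\kappa})$ is a polynomial in $t$. It is bounded, so it equals the constant $Z_{j'}(1)$. If this constant were non-zero, we would have $m_{j'}=0$, hence $m_j>0$ and $Z_j(1)=0$. Then $\mathbf v_0$ would be a non-zero vector with vanishing $j$th coordinate, which cannot lie on the graph. So $Z_{j'}(e^{-tq_\kappa})=0$, and we take $V$ to be the $j$th factor.

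*Step 2: conclusion.* Suppose that $\dim\Pi(\kappa)=2$ for some $\kappa\in(0,1)$. By analyticity, two vectors $\mathbf u(t_1,\kappa)$ and $\mathbf u(t_2,\kappa)$ are independent on a subinterval of $U\cap(0,1)$. The map
$$
(\kappa,a_1,a_2)\mapsto a_1\mathbf u(t_1,\kappa)+a_2\mathbf u(t_2,\kappa),\qquad a_1,a_2>0,
$$
is then a continuous injection of an open subset of $\mathbb R^3$ into $V$. This contradicts invariance of domain.

Thus $\dim\Pi\le1$ on $(0,1)$. The same bound holds on $\mathbb D\setminus\{0\}$ by rotation, and at $0$ by continuity. Lemma 3 now makes $\mathbf u$ unbounded, which is impossible for finite measures. ∎

## Appendix C: Proof of Theorem 6

For $j=1,2$, let $\mathcal K_j$ be the convex cone of infinitely differentiable, compactly supported members of $\mathcal C_{\zeta_j}$. Suppose that $\mathbf T(\mathcal K_1)$ and $\mathbf T(\mathcal K_2)$ are disjoint.

Disjoint non-empty convex sets in $\mathbb R^n$ can be separated by a hyperplane that does not contain both of them (Rockafellar, 1970, Theorem 11.3). Since our sets are cones, some linear combination $T$ of the moments satisfies
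$$
T\ge0\ \text{on }\mathcal K_1,\qquad T\le0\ \text{on }\mathcal K_2,\qquad T\not\equiv0\ \text{on }\mathcal K_1\cup\mathcal K_2 . \tag{C-1}
$$
Near the origin, its weight is $a\delta_{\mathbf 0}+g(\mathbf r)\,d\mathbf r$, with $g$ continuous.

Choose a non-negative $\psi_j\in\mathcal K_j$ with integral one, for example the self-convolution of an elliptical bump function. Put $\psi_{j,\epsilon}(\mathbf r)=\epsilon^{-2}\psi_j(\mathbf r/\epsilon)$. As $\epsilon\to0$,
$$
T(\psi_{j,\epsilon})=a\,\epsilon^{-2}\psi_j(\mathbf 0)+g(\mathbf 0)+o(1).
$$
Since $\psi_j(\mathbf 0)>0$, the opposite signs in (C-1) force first $a=0$ and then $g(\mathbf 0)=0$. Hence $T(\psi_{j,\epsilon})\to0$.

Take any $c\in\mathcal K_j$, scaled so that $0\le\tilde c\le1$. The functions $c*\psi_{j,\epsilon}$ and $\psi_{j,\epsilon}-c*\psi_{j,\epsilon}$ are smooth, compactly supported functions of $q_{\zeta_j}$ with non-negative Fourier transforms. Both therefore belong to $\mathcal K_j\cup\{0\}$, where $T$ has one sign. It follows that
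$$
|T(c*\psi_{j,\epsilon})|\le|T(\psi_{j,\epsilon})|\to0 .
$$
Since $c*\psi_{j,\epsilon}\to c$ uniformly, $T(c)=0$. This holds for both values of $j$ and contradicts (C-1). ∎

## Appendix D: Proof of Theorem 7

Constants may depend on $\zeta$ and $\chi$. By (1), the spectral measure $F$ of $c$ is the mixture over $\mu(d\lambda)$ of the laws of $\lambda\mathbf M_\zeta^{1/2}\mathbf e_\alpha$, with $\alpha$ uniform. Put
$$
\Sigma=\int b(\ell\|\mathbf k\|)\,F(d\mathbf k)>0 .
$$
Lemma 1 and (5) give $S_0\asymp K\asymp\Sigma$.

*Fourier transforms of the weights.* With $x=\ell\|\mathbf k\|$, we have $|\tilde w_j(\mathbf k)|=2\pi\left|\int_0^1p_j(r)J_{2j}(xr)\,dr\right|$. This is $O(x^2)$ at zero, because $w_j$ is even and has mass zero. It is $O(1/x)$ at infinity by integration by parts, because $J_{2j}$ has a bounded primitive. Hence $|\tilde w_j(\mathbf k)|\le Cb(\ell\|\mathbf k\|)$ and $|S_j|\le C\Sigma$.

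*Variance.* Let $F'=F+(\mathbb EX)^2\delta_{\mathbf 0}$, whose total mass is $v=\mathbb E[X^2]$. By the Isserlis formula, the centered field contributes
$$
\iint\left[|\tilde w_j(\mathbf k)|^2+\tilde w_j(\mathbf k)\overline{\tilde w_j(\mathbf k')}\right]|\tilde\chi(L(\mathbf k-\mathbf k'))|^2\,F(d\mathbf k)F(d\mathbf k')
$$
to the variance of $\hat S_j$. The mean contributes an uncorrelated term of variance $(\mathbb EX)^2\int|\tilde w_j(\mathbf k)\tilde\chi(L\mathbf k)|^2F(d\mathbf k)$. Using $2|zz'|\le|z|^2+|z'|^2$, we obtain
$$
\mathbb E|\hat S_j-S_j|^2\le C\iint b(\ell\|\mathbf k\|)^2\,|\tilde\chi(L(\mathbf k-\mathbf k'))|^2\,F(d\mathbf k)F'(d\mathbf k'). \tag{D-1}
$$

Lemma 1 implies $b(x)\le C[b(x')+(x-x')^2]$, as one sees by treating $|x-x'|\le x/2$ and $|x-x'|>x/2$ separately. Since $\tilde\chi$ decays rapidly, the integrand of (D-1) is at most
$$
C\,b(\ell\|\mathbf k\|)\,\frac{b(\ell\|\mathbf k'\|)+(\ell/L)^2}{(1+L\|\mathbf k-\mathbf k'\|)^2}.
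$$

For fixed $\mathbf k$, there is an angle $\alpha_0$ such that $\|\mathbf k-\lambda\mathbf M_\zeta^{1/2}\mathbf e_\alpha\|\ge\lambda|\alpha-\alpha_0|/C$ whenever $|\alpha-\alpha_0|\le\pi$. The average of $(1+L\|\mathbf k-\mathbf k'\|)^{-2}$ over the ellipse $\mathbf k'=\lambda\mathbf M_\zeta^{1/2}\mathbf e_\alpha$ is therefore at most $C/(1+L\lambda)$. On this ellipse $\|\mathbf k'\|\asymp\lambda$. Consequently, $\mathbb E|\hat S_j-S_j|^2\le C\Sigma^2\varepsilon^2$, where
$$
\varepsilon^2=\frac1\Sigma\left[\int\frac{b(\ell\|\mathbf k\|)}{1+L\|\mathbf k\|}\,F(d\mathbf k)+\frac{v\ell^2}{L^2}\right].
$$

*Case (a).* Here $\Sigma$ is fixed and $b(x)\le Cx$, so $\varepsilon^2=O(1/L)$. If $c\in L^2$, then $F$ has a density $f\in L^2$. Since $b$ is bounded, Young's inequality bounds the $F\times F$ part of (D-1) by $C\|f\|_2^2L^{-2}$. The atom at zero contributes $O(L^{-4})$, because $b(x)\le Cx^2$. Thus $\hat S_j-S_j=O_P(L^{-1})$.

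*Case (b).* Non-differentiability means that $\int\|\mathbf k\|^2\,dF=\infty$. By Lemma 1 and Fatou's lemma, $\Sigma/\ell^2\to\infty$. Splitting the integral at $\|\mathbf k\|=k_0$ gives
$$
\varepsilon^2\le\frac{Cv\,\ell^2\,(k_0^2+L^{-2})}{\Sigma}+\frac1{Lk_0}.
$$
Letting $\ell\to0$ and then $k_0\to\infty$ shows that $\varepsilon\to0$.

*From the moments to $\hat\zeta$.* Formula (4) is unchanged when all the moments are divided by $\Sigma$, and the normalized moments are bounded. If $\zeta\ne0$, both $|S_1|/\Sigma$ and the normalized denominator $2K/\Sigma$ are bounded away from zero. Formula (4) is then uniformly Lipschitz near the normalized moments. If $\zeta=0$, then $S_1=S_2=0$, and $|\hat\zeta|\le4|\hat S_1|/(\hat S_0-|\hat S_2|)$ with probability tending to one. In both cases,
$$
|\hat\zeta-\zeta|\le\frac C\Sigma\max_j|\hat S_j-S_j|
$$
with probability tending to one, which proves the theorem. ∎
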